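# Tight Approximation Thresholds for Joint Caching, Recommendations and Routing in Congested Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming platform that operates its own caches decides what to store, what to recommend, and which cache serves each request. Existing guarantees for joint caching and recommendations assume that the quality a cache delivers is unaffected by its traffic. We remove this assumption, allowing randomized recommendation lists and routes. We study a static model with average loads, and a dynamic model with Poisson sessions and exponential stream durations, in which quality is set when a stream starts and the benchmark is the best adaptive policy. When quality is an arbitrary non-increasing function of load, the approximation threshold in both models is $1-e^{-(1-1/e)}\approx0.4685$. A randomized polynomial-time algorithm comes within any fixed $\epsilon$ of it, for any coverage pattern and any content sizes, and exceeding it by a constant is NP-hard. If users ignore recommendations, the threshold is $1-1/e\approx0.632$. Thus, under congestion, recommendations make the problem strictly harder. In the static model they do not, provided that congestion consists of hard capacities or convex costs and content sizes have a bounded ratio: the threshold is then $1-1/e$ again.

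**Index Terms:** caching, recommendation systems, request routing, congestion, approximation algorithms

## I. Introduction

### A. Motivation

An edge cache holds a small part of the catalogue, and a recommender can steer users towards that part. Tsigkari and Spyropoulos [1] formulated the resulting tradeoff as the maximization of a metric of streaming experience (MoSE), which adds streaming quality to recommendation quality. They proved that, once the recommendations are optimized, the MoSE is submodular in the cache placement. For equal-sized contents, the greedy algorithm therefore achieves the ratio $1/2$, just as it does for caching alone [2]. In their model, recommendations come at no algorithmic cost.

That model lets a cache carry any amount of traffic at a fixed quality. However, successful steering sends more traffic to the caches, whose links are limited. A recommendation made to one user then affects the others, and the best cache for a request is no longer obvious. Transmission capacities and request routing are left as an open direction in [1], as are dynamic policies for time-varying quality.

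We ask whether recommendations remain free once caches can be congested and, if not, what they cost.

### B. Our approach and contributions

Throughout, let
$$\rho=1-1/e\approx0.6321,\qquad \gamma=1-e^{-\rho}\approx0.4685 .$$
We add routing, transmission capacities and load-dependent quality to the model of [1], in a static and a dynamic version. Lists and routes may be randomized, and the placement is integral. Our results hold for every fixed $\epsilon>0$.

- We give a randomized $(\gamma-\epsilon)$-approximation for both versions, for arbitrary non-increasing quality functions and content sizes (Theorem 1). It violates no capacity. In the dynamic version, which has Poisson sessions and exponential durations, it competes with the best placement followed by the best adaptive policy.
- We prove that approximating the optimum within $\gamma+\epsilon$ is NP-hard in both versions, even for equal sizes (Theorem 3). Since $\gamma<1/2$, the guarantee of [1] does not extend to general congestion. If users ignore recommendations, the threshold is $\rho$.
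- We give a $(\rho-\epsilon)$-approximation for the static version with hard capacities or convex congestion costs, when content sizes have a bounded ratio (Theorem 2). This is also tight.

Our algorithms decompose the problem by caches. Each cache independently makes *offers* that it can honor, and each user is given the best list that her offers support.

## II. Problem Setup

### A. Caching network

The catalogue $\mathcal K$ consists of contents of sizes $\sigma_i>0$. A *placement* assigns to each cache $j=1,\dots,C$ a set of contents of total size at most $\mathcal C_j$. User $u$ starts sessions at rate $\lambda_u$ and reaches a set $\mathcal C(u)$ of caches. She also reaches an uncongested origin, which stores everything and delivers quality $s_{u0}$.

Under load $\ell$, cache $j$ delivers content $i$ to user $u$ with quality $s_{uij}(\ell)$. This function is non-increasing and can be evaluated in polynomial time. All data are rational.

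### B. Recommendations and user model

We keep the user model of [1]. In each session, user $u$ sees a list of $N_u$ contents. With probability $\alpha_u$ she *clicks* on a uniformly random one. Otherwise she makes a *direct* request, which is for content $i$ with probability $p_{ui}$.

Listing content $i$ earns a score $\phi_{ui}$. In [1] the score is a weighted function of the content's utility, typically a logarithm. We therefore allow scores of either sign.

**Definition 1 (Plan).** A plan for user $u$ consists of a list $Y$ of $N_u$ contents and a server for every possible click and every possible direct request. The server is the origin or a cache of $\mathcal C(u)$ that stores the content. The MoSE of the plan is the expected quality delivered plus $\sum_{i\in Y}\phi_{ui}$.

### C. Example

Consider two caches, each able to store two contents and to serve one user. User 1 wants only content $a$ and reaches both caches. User 2 wants only content $b$ and reaches only cache 1. The objective counts hits.

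Suppose that cache 1 stores $a$. If cache 2 is empty, adding $b$ to cache 1 gains nothing. If cache 2 also stores $a$, the same addition gains one hit. Hence the submodularity used in [1] fails already for hard capacities.

## III. Problem Formulation and Analysis

**Static problem.** Choose a placement and, for each user, a distribution over plans. Let $q_{uij}$ be the probability that a session of $u$ ends in a request for $i$ served by $j$. Such a request takes airtime $w_{uij}\ge0$. The loads must satisfy
$$\ell_j=\sum_{u,i}\lambda_uw_{uij}q_{uij}\le B_j .$$
The objective is $\sum_u\lambda_u\,\mathbb E[\text{MoSE of }u]$, with qualities $s_{uij}(\ell_j)$. We assume that very light loads cause no congestion: the qualities of cache $j$ are constant on $[0,\ell_j^0]$, for a given $0<\ell^0_j\le B_j$.

Setting $w\equiv0$ and $\lambda\equiv1$ gives the problem of [1].

**Dynamic problem.** Sessions of the users form independent Poisson processes. A request served by cache $j$ occupies one of its $b_j$ streams for an independent exponential time of mean 1. It receives quality $s_{uij}(k)$, where $k<b_j$ is the number of streams active when it arrives. Choose a placement once. Then, at each session, choose a plan that uses only caches with a free stream, knowing the whole past. The objective is the long-run expected MoSE per unit time.

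In both problems, the *gain* of a solution is its objective minus the optimal objective with empty caches. We write $OPT$ for the supremum of the gain. A *$\theta$-approximation* is a randomized polynomial-time algorithm that always returns a feasible solution and has expected gain at least $\theta\cdot OPT$. Plans are generated by a polynomial-time sampler.

Gains remain meaningful when scores are negative. When the objective with empty caches is nonnegative, a guarantee for the gain implies the same guarantee for the objective.

**Definition 2 (Convex congestion).** A static instance has convex congestion if $s_{uij}(\ell)=\bar s_{uij}-w_{uij}\,g_j(\ell)$, where $g_j$ is non-decreasing and $\ell g_j(\ell)$ is convex.

Hard capacities alone correspond to $g_j=0$. Another example is the processor-sharing delay $g_j(\ell)=1/(\mu_j-\max\{\ell,\ell_j^0\})$, with $\mu_j>B_j$.

### A. Intuition on joint optimization

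A cache must choose an operating load, which determines the users it can serve well. It must also choose contents, which determine the tastes it can satisfy. Each choice hides a coverage problem. In general the two losses compound, and this produces the constant $\gamma$.

Under convex congestion, a cache can behave like several slices that operate at different loads. The first choice then becomes divisible, and only one loss remains.

### B. Towards efficient algorithms

Fix $\epsilon$ such that $1/\epsilon\ge10$ is an integer. The notation $O(\epsilon)$ hides absolute constants. We write $h(A\mid R)=h(A\cup R)-h(R)$. Random sets are independent unless we couple them explicitly.

#### 1) Offers and configurations

The *levels* of cache $j$ are the numbers $\ell_j^0(1-\epsilon)^{-t}\le B_j$, $t=0,1,\dots$, in the static problem. In the dynamic problem they are $0,\dots,b_j-1$. A *demand* $\tau$ is a pair ($u$, click) or ($u$, direct).

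**Definition 3 (Offer).** An offer $o$ consists of a demand of a user $u$, a cache $j\in\mathcal C(u)$, a content $i$ with $\sigma_i\le\mathcal C_j$, and a level $\ell_o$ of $j$. It promises to serve that request with quality $s_{uij}(\ell_o)$. Its traffic is
$$a_o=\lambda_uw_{uij}\,\alpha_u/N_u\ \ \text{(click)},\qquad a_o=\lambda_uw_{uij}(1-\alpha_u)p_{ui}\ \ \text{(direct)},$$
where $w\equiv1$ in the dynamic problem. We put $a(A)=\sum_{o\in A}a_o$.

Given a set $A$ of offers, give every user her best plan that uses only the origin and offers of $A$. Let $F(A)$ be the resulting gain, computed with the promised qualities.

Call a set function on offers *separable* if it is a sum $\sum_\tau h_\tau$, where $h_\tau$ depends only on the offers of demand $\tau$, is monotone and submodular, and vanishes on $\emptyset$. Its expectation depends only on the law of the offers to each demand. We may therefore correlate different demands freely.

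The first lemma is the submodularity result of [1], restated for offers.

**Lemma 1.** $F$ is separable. Hence so is $A\mapsto\mathbb EF(A\mid R)$, for any random set $R$.

*Proof.* Fix a demand of user $u$, and let $s_i(A)$ be the best quality available for content $i$, the origin included. For a direct demand, $\sum_ip_{ui}s_i(A)$ is a nonnegative combination of maxima, so it is monotone and submodular.

For a click demand, the best list takes the $N_u$ largest values $V_i(A)=\alpha_us_i(A)/N_u+\phi_{ui}$. With $t_0=\min_iV_i(\emptyset)$, their sum is
$$N_ut_0+\int_{t_0}^\infty\min\big\{N_u,\ |\{i:V_i(A)>t\}|\big\}\,dt .$$
The count is a constant plus a coverage function. Truncating it preserves monotonicity and submodularity. ∎

**Definition 4 (Configuration).** A configuration of cache $j$ has a set $S$ of contents that fits in the cache, and a random set $A$ of offers of $j$ for contents of $S$.

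- A *static* configuration satisfies $\sum_o\Pr[o\in A]\,a_o/\ell_o\le1$. It is *uniform* if it uses a single level.
- A *dynamic* configuration has a limit $m\le b_j$, rates $\Lambda_0,\dots,\Lambda_{m-1}$, and random sets $A^0,\dots,A^{m-1}$. Offers in $A^k$ have level at least $k$, and $\mathbb Ea(A^k)\le\Lambda_k$. Put $A^m=\emptyset$. Then $A$ equals $A^k$ with probability $\pi_k\propto\Lambda_0\cdots\Lambda_{k-1}/k!$, for $0\le k\le m$.

We will use the following fact twice:
$$m\ge\epsilon^{-2}\ \text{ and }\ \Lambda_k\equiv(1-\epsilon)m\quad\Longrightarrow\quad\pi_m\le\frac1{\epsilon m}\le\epsilon. \tag{1}$$
Indeed, $\pi_k$ is non-increasing for $k\ge(1-\epsilon)m$, and there are at least $\epsilon m$ such states.

The next two lemmas pass from solutions to configurations and back.

**Lemma 2.** There are configurations, uniform in the static case, whose sets $A_j^*$ satisfy, for every random set $R$,
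$$\sum_j\mathbb EF(A^*_j\mid R)\ \ge\ (1-2\epsilon)\,OPT-\mathbb EF(R). \tag{2}$$
Each $A_j^*$ contains at most one offer per demand and content.

*Proof.* By submodularity and monotonicity, $\sum_jF(A_j^*\mid R)\ge F(\bigcup_jA_j^*)-F(R)$. The left side of (2) depends only on the individual laws of the $A_j^*$. It thus suffices to construct coupled sets with $\mathbb EF(\bigcup_jA_j^*)\ge(1-2\epsilon)OPT$.

*Static problem.* Take a solution with gain at least $(1-\epsilon)OPT$ and loads $\ell_j$. Let $\ell^*_j$ be the largest level not exceeding $\max\{\ell_j,\ell_j^0\}$. Then $\ell_j^*\ge(1-\epsilon)\ell_j$, and the qualities at $\ell^*_j$ are at least those at $\ell_j$.

Draw a plan for each user, and let $A_j^*$ consist of the requests assigned to $j$, as offers of level $\ell_j^*$. With probability $\epsilon$, erase all the sets. Now $\mathbb Ea(A_j^*)\le\ell^*_j$, and the union has expected value at least $(1-\epsilon)^2OPT$.

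*Dynamic problem.* For a fixed placement, the stream counts form a finite Markov decision process in which the empty state is always reachable. It has an optimal stationary policy [6]. Take the best placement and such a policy, and draw $(k_1,\dots,k_C)$ from the stationary law. Let $A_j^*$ consist of the requests that the plans of this state assign to $j$, as offers of level $k_j$. Then $\mathbb EF(\bigcup_jA_j^*)\ge OPT$.

For cache $j$, let $\pi$ be the law of $k_j$. Let $A^k$ be $A_j^*$ conditioned on $k_j=k$ (empty if $\pi_k=0$), and let $\Lambda_k=\mathbb Ea(A^k)$. In stationarity, the count moves from $k$ to $k+1$ as often as it moves back, so
$$\pi_k\Lambda_k=(k+1)\pi_{k+1}. \tag{3}$$
Hence this is a dynamic configuration with limit $b_j$. ∎

**Lemma 3.** Take one configuration per cache, with independent sets $A_j$. In the static case, assume that all are uniform or that congestion is convex. Then they yield a feasible solution with gain at least $\mathbb EF(\bigcup_jA_j)$.

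*Proof. Static problem.* Store the sets $S$. In each session, draw the user's offers and give her the best plan. If the configuration of $j$ is uniform with level $\ell$, its load is at most $\mathbb Ea(A_j)\le\ell\le B_j$. Every promise is therefore kept.

Under convex congestion, let $\xi_\ell\,\ell$ be the load that $j$ carries through offers of level $\ell$. Then $\sum_\ell\xi_\ell\le1$, so $\ell_j=\sum_\ell\xi_\ell\,\ell\le B_j$. The function $\ell g_j(\ell)$ is convex and vanishes at zero, whence
$$\ell_jg_j(\ell_j)\le\sum_\ell\xi_\ell\,\ell\,g_j(\ell).$$
The left side is the true congestion penalty at $j$. The right side is the penalty already charged in $F$.

*Dynamic problem.* Each cache keeps a counter $k_j$ of real and dummy streams. In each session, cache $j$ draws the user's offers from its set $A^{k_j}$, and she gets the best plan. Promises are kept, since at most $k_j$ real streams are active.

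Given all the counters, requests enter cache $j$ at rate $r_j=\sum_oa_o\Pr[o\text{ is used}]\le\Lambda_{k_j}$, where the sum is over its offers. While $k_j$ is below its limit, start dummy streams at rate $\Lambda_{k_j}-r_j$. They also last an exponential time of mean 1.

Every transition now changes a single counter, at a rate that depends only on that counter. The counters are thus independent birth–death chains, with the stationary laws of Definition 4. The gain per unit time is at least $\mathbb EF(\bigcup_jA_j)$.

The dummies can be generated without computing $r_j$. Let a clock ring at rate $\Lambda_{k_j}$. At each ring, select offer $o$ with probability $a_o\Pr[o\in A^{k_j}]/\Lambda_{k_j}$, and no offer with the remaining probability. Simulate a session of the user of $o$, conditioned on $o$ being made. Start a dummy unless an offer was selected and the best plan uses it. ∎

#### 2) Continuous greedy

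We use the following form of the continuous greedy algorithm [3]. Random sets are stored as samplers. Suppose that a procedure maps any random set $R$ to $n$ random sets $P_1,\dots,P_n$, called *pieces*.

**Algorithm 1.**

1. Set $T=n/\epsilon$ and $R_0=\emptyset$.
2. For $t=1,\dots,T$, call the procedure on $R_{t-1}$ to obtain $P^t_1,\dots,P_n^t$. Define $R_t$ by adding each piece to $R_{t-1}$ independently with probability $1/T$.
3. For each $\nu\le n$, output $P_\nu^{t_\nu}$, where the $t_\nu$ are independent and uniform in $\{1,\dots,T\}$.

**Lemma 4.** Let $h$ be monotone and submodular with $h(\emptyset)=0$, and let $V\ge0$ and $0<\theta\le1$. If the procedure always satisfies $\sum_\nu\mathbb Eh(P_\nu\mid R)\ge\theta\,(V-\mathbb Eh(R))$, then
$$\mathbb Eh\Big(\bigcup_\nu P_\nu^{t_\nu}\Big)\ge(1-e^{-\theta}-\epsilon)V .$$

*Proof.* In round $t$, a given piece is the only one added with probability at least $(1-\epsilon)/T$. Therefore
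$$\mathbb Eh(R_t)-\mathbb Eh(R_{t-1})\ge\frac{(1-\epsilon)\theta}{T}\big(V-\mathbb Eh(R_{t-1})\big).$$
It follows that $V-\mathbb Eh(R_T)\le e^{-(1-\epsilon)\theta}V\le(e^{-\theta}+\epsilon)V$.

Fix $\nu$ and an independent random set $Q$. By subadditivity, the pieces of index $\nu$ in $R_T$ have expected marginal value over $Q$ at most $\frac1T\sum_t\mathbb Eh(P^t_\nu\mid Q)$. This is the marginal value of $P_\nu^{t_\nu}$. Replacing them by $P_\nu^{t_\nu}$, one index at a time, loses nothing. ∎

#### 3) The single-cache problem

Consider one cache with storage $\mathcal C$, and a constant number $d$ of nonnegative cost vectors $c^1,\dots,c^d$ on its offers. A pair $(S,A)$, with $A$ random, is *admissible* if:

- $S$ fits in the cache, and $A$ uses only contents of $S$;
- $A$ contains at most one offer per demand and content;
- $\mathbb E\,c^r(A)\le1$ for $r=1,\dots,d$.

Storage is paid once per content, whereas the costs are paid once per offer.

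Let $O_{\tau i}$ be the set of offers for demand $\tau$ and content $i$, and put $W_i^r(z)=\sum_\tau\sum_{o\in O_{\tau i}}c_o^rz_o$. Let $\mathcal P$ be the polytope of all $(x,z)\ge0$ with
$$x_i\le1,\qquad\sum_i\sigma_ix_i\le\mathcal C,\qquad\sum_{o\in O_{\tau i}}z_o\le x_i,\qquad\sum_iW_i^r(z)\le1 .$$
An admissible pair gives a point of $\mathcal P$, with $x$ the indicator of $S$ and $z_o=\Pr[o\in A]$.

Put $\delta=\epsilon^3/d$. For a set $D$ of contents that fits, let $K=\mathcal C-\sum_{i\in D}\sigma_i$. The polytope $\mathcal P(D)\subseteq\mathcal P$ also requires $x_i=1$ for $i\in D$ and, for $i\notin D$,
$$W_i^r(z)\le\delta x_i\ \text{ for all }r,\qquad x_i=0\ \text{ if }\sigma_i>\delta K .$$
Finally, the random set $R(z)$ takes at most one offer from each $O_{\tau i}$, independently, choosing $o$ with probability $z_o$.

**Lemma 5 (Rounding).** From $(x,z)\in\mathcal P(D)$ one can sample an admissible pair such that, for every separable $h$,
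$$\mathbb Eh(A)\ge(1-5\epsilon)\,\mathbb Eh(R(z)).$$
The left expectation includes the choice of the pair.

*Proof.* Ignore contents with $x_i=0$. Define the following independent variables.

- For $i\in D$, let $\xi_i=1$. For $i\notin D$, let $\xi_i$ be Bernoulli with mean $(1-\epsilon)x_i$.
- The set $J_{\tau i}$ has at most one element. It equals $\{o\}$, for $o\in O_{\tau i}$, with probability $(1-\epsilon)z_o$ if $i\in D$ and $z_o/x_i$ if $i\notin D$.

Let $\tilde A$ be the union of the $J_{\tau i}$ with $\xi_i=1$. Let $\mathcal E$ be the event that the $d+1$ sums
$$\sum_{i\notin D}\xi_i\frac{\sigma_i}{K},\qquad(1-\epsilon)\sum_{i\in D}W_i^r+\sum_{i\notin D}\xi_i\frac{W_i^r}{x_i}\quad(r=1,\dots,d)$$
are all at most 1. (If $K=0$, the first sum is empty.) Draw $\xi$. On $\mathcal E$, output $S=\{i:\xi_i=1\}$ and the law of $\tilde A$ given $\xi$. Otherwise output the empty pair. The output is admissible.

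Each sum has mean at most $1-\epsilon$. Its random terms lie in $[0,\delta]$, so its variance is at most $\delta$. Conditioning on $\xi_i=1$ fixes one term at a value of at most $\delta$. By Chebyshev's inequality,
$$\Pr[\mathcal E\text{ fails}\mid\xi_i=1]\le\frac{(d+1)\delta}{(\epsilon-\delta)^2}\le4\epsilon .$$

Fix $\tau$, order the contents, and write
$$h_\tau(\tilde A)=\sum_i\xi_i\,h_\tau\Big(J_{\tau i}\ \Big|\bigcup_{i'<i,\ \xi_{i'}=1}J_{\tau i'}\Big).$$
Condition on all the sets $J$ and on $\xi_i=1$. Both the $i$-th marginal and the indicator of $\mathcal E$ are non-increasing in the remaining coordinates of $\xi$. By Harris's inequality they are positively correlated. Hence $\mathbb E[\mathbf 1_{\mathcal E}\,h_\tau(\tilde A)]\ge(1-4\epsilon)\,\mathbb Eh_\tau(\tilde A)$.

Restricted to demand $\tau$, the set $\tilde A$ is distributed as $R(z)$ with each element deleted independently with probability $\epsilon$. By submodularity, this deletion keeps at least a fraction $1-\epsilon$ of the expected value. Summing over $\tau$ completes the proof. ∎

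**Lemma 6.** Let $h$ be separable, and let $V$ be the largest value $\mathbb Eh(A)$ of an admissible pair. In polynomial time one can find a distribution over admissible pairs with value at least $(\rho-O(\epsilon))V$. If $h$ is a sum of functions of the individual sets $O_{\tau i}$, the value is at least $(1-O(\epsilon))V$.

*Proof.* Let $(S^*,A^*)$ be optimal. For $S\subseteq S^*$, let $\Phi(S)$ be the expected value of the offers of $A^*$ for contents in $S$. The function $\Phi$ is monotone and submodular. Order $S^*$ greedily by marginal value. Let $D$ contain the first $1/(\epsilon\delta)$ contents (all, if there are fewer), and every content with $W_i^r>\delta$ for some $r$. Then $|D|\le1/(\epsilon\delta)+d/\delta$.

Every other content has marginal value at most $\epsilon\delta V$ over $D$, and at most $1/\delta$ of them are larger than $\delta K$. Deleting these leaves a pair $(S',A')$ of value at least $(1-\epsilon)V$, whose point $(x',z')$ lies in $\mathcal P(D)$.

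The algorithm tries every $D$ of at most this constant size. It runs Algorithm 1 with one piece for each $(\tau,i)$. Given $R$, the procedure maximizes $\sum_oz_o\mathbb Eh(\{o\}\mid R)$ over $\mathcal P(D)$, and the piece of $(\tau,i)$ is $R(z)\cap O_{\tau i}$. For the right $D$, the maximum is at least
$$\sum_oz'_o\,\mathbb Eh(\{o\}\mid R)\ge\mathbb Eh(A'\mid R)\ge(1-\epsilon)V-\mathbb Eh(R).$$
The output of Algorithm 1 is $R(\bar z)$, where $(\bar x,\bar z)\in\mathcal P(D)$ is the average of the points found. By Lemma 4, its value is at least $(\rho-2\epsilon)V$. Keep the best $D$ and apply Lemma 5.

In the special case, $\mathbb Eh(R(z))=\sum_oz_oh(\{o\})$. A single linear program for each $D$ then gives $(1-\epsilon)V$ before rounding. ∎

For the dynamic problem, we must also choose the birth–death chain of the cache. The next proof shows that polynomially many chains suffice.

**Lemma 7.** Given $R$ and $j$, one can find in polynomial time a distribution over configurations of $j$, uniform in the static case, such that
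$$\mathbb EF(A\mid R)\ge(\rho-O(\epsilon))\,\mathbb EF(A_j^*\mid R).$$
If $\alpha_u=0$ for all $u$, the factor is $1-O(\epsilon)$.

*Proof.* Let $h=\mathbb EF(\cdot\mid R)$ and $V=\mathbb Eh(A_j^*)$, and assume $V>0$. In the static problem, try each level $\ell$ and apply Lemma 6 to its offers, with $c_o=a_o/\ell$.

In the dynamic problem, take $\pi$, $\Lambda$ and $A^k$ from the proof of Lemma 2. Put $\pi_k=0$ and $A^k=\emptyset$ for $k>b_j$. Let $n=1/\epsilon$. Some integer $m_0\in[n^2,n^2+n)$ satisfies $\sum_{t\ge0}\pi_{m_0+tn}\le\epsilon$.

Split the states into the blocks $[0,m_0)$ and $[m_0+tn,\ m_0+(t+1)n)$, $t\ge0$. For a block $I$, let $I^+$ also contain its right endpoint. Then $\sum_I\pi(I^+)\le1+\epsilon$. Since $V=\sum_k\pi_k\mathbb Eh(A^k)$, some block satisfies
$$\sum_{k\in I}\frac{\pi_k}{\pi(I^+)}\,\mathbb Eh(A^k)\ge\frac V{1+\epsilon}. \tag{4}$$

*Case 1: $I$ is the first block.* Lower the limit to the bounded value $m=\min\{m_0,b_j\}$. The value of the configuration becomes the left side of (4).

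All rates are at most $\bar\Lambda=\max\{1,\sum_u\lambda_u\}$. Round them up to the grid $\underline\Lambda(1+\epsilon/m)^t$, $t\ge0$, where $\underline\Lambda=\epsilon/(m\bar\Lambda^m)$. No weight $\Lambda_0\cdots\Lambda_{k-1}/k!$ decreases. Each either grows by a factor of at most $e^\epsilon$, or ends up at most $e^\epsilon\epsilon/m$. The weights had sum at least 1, so their sum grows by a factor of at most $e^{2\epsilon}$. The new law $\pi'$ thus keeps a fraction $e^{-2\epsilon}$ of each probability.

There are polynomially many choices of $m$ and of rounded rates. For each, apply Lemma 6 to
$$\sum_{k<m}\pi'_k\;h(\text{offers of }A\text{ with level }k).$$
This function is separable when the pairs $(\tau,k)$ are regarded as demands. Use $m$ cost vectors, the $k$-th being $a_o/\Lambda_k$ on offers of level $k$ and zero elsewhere.

*Case 2: $I=[m_1,m_1+n)$ with $n^2\le m_1<b_j$.* Let $m$ be the largest number $\lceil n^2(1+\epsilon)^t\rceil$, $t=0,1,\dots$, that is at most $m_1$. Let $A$ equal $A^k$ with probability $\pi_k/\pi(I^+)$ for $k\in I$, and be empty otherwise. By (3),
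$$\mathbb Ea(A)=\sum_{k\in I}\frac{(k+1)\pi_{k+1}}{\pi(I^+)}\le m_1+n\le(1+\epsilon)^2m .$$
Lower all its levels to $m$. This only improves the promised qualities, so $h$ does not decrease. Erase $A$ with probability $3\epsilon$, so that $\mathbb Ea(A)\le(1-\epsilon)m$. By (4), its value is still at least $(1-O(\epsilon))V$.

Any random set of level $m$ with this traffic bound can be used in all states $k<m$, with limit $m$ and rates $(1-\epsilon)m$. By (1), this keeps a fraction $1-\epsilon$ of its value. There are polynomially many choices of $m$. For each, apply Lemma 6 with $c_o=a_o/((1-\epsilon)m)$.

Return the best result over both cases. If $\alpha\equiv0$, only direct demands contribute to $F$, and they are additive over contents. The special case of Lemma 6 then applies throughout. ∎

### C. Algorithms and guarantees

#### 1) General congestion

**Theorem 1.** For every fixed $\epsilon>0$, the static and the dynamic problem have a $(\gamma-\epsilon)$-approximation, for arbitrary content sizes. If $\alpha_u=0$ for all $u$, they have a $(\rho-\epsilon)$-approximation.

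*Proof.* Run Algorithm 1 on $F$ with one piece per cache, computed by Lemma 7. By (2), Lemma 4 applies with $V=(1-2\epsilon)OPT$ and $\theta=\rho-O(\epsilon)$. When $\alpha\equiv0$, it applies with $\theta=1-O(\epsilon)$.

Each cache independently draws a round, and then a configuration from the distribution found in that round. Lemma 3 turns these into a feasible solution with expected gain at least $(1-e^{-\theta}-O(\epsilon))OPT$. Rescaling $\epsilon$ gives the result. ∎

#### 2) Hard capacities and convex congestion

To reach $\rho$ with recommendations, we must merge the two nested runs of Algorithm 1. The obstacle is the set $D$, which cannot be guessed for all caches at once. We avoid the guess by storing heavily loaded contents more often than the fractional solution prescribes, and offering them less often.

**Theorem 2.** Fix $\epsilon>0$ and $\kappa\ge1$. The static problem with convex congestion and $\max_i\sigma_i\le\kappa\min_i\sigma_i$ has a $(\rho-\epsilon)$-approximation.

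*Proof.* Scale the sizes into $[1,\kappa]$. Each cache now uses offers of all levels, with the single cost $c_o=a_o/\ell_o$, so that $\delta=\epsilon^3$. Admissible pairs are static configurations. Call cache $j$ *large* if $\mathcal C_j\ge2\kappa/(\epsilon\delta)$, and *small* otherwise. Run Algorithm 1 once, on $F$, with the following pieces.

A small cache has one piece, namely the admissible pair that maximizes $\mathbb EF(A\mid R)$. Such a cache holds a bounded number of contents, so we can try every $S$. Given $S$, each demand has polynomially many possible sets of offers. A linear program over their probabilities finds the optimum.

A large cache has one piece for each $(\tau,i)$. As in Lemma 6, these come from maximizing $\sum_oz_o\mathbb EF(\{o\}\mid R)$, now over the whole polytope $\mathcal P$.

In both cases, the marginal values of the pieces of $j$ add up to at least $\mathbb EF(A_j^*\mid R)$. By (2) and Lemma 4 with $\theta=1$, we get independent sets $R^{(1)},\dots,R^{(C)}$ whose union has value at least $(\rho-O(\epsilon))OPT$. For a small cache, $R^{(j)}$ already comes from a random configuration.

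For a large cache, $R^{(j)}=R(\bar z)$ with $(\bar x,\bar z)\in\mathcal P$. Define
$$z=(1-\epsilon)\bar z,\qquad x_i=\min\big\{1,\ (1-\epsilon)\bar x_i+W_i(\bar z)/\delta\big\},\qquad D=\{i:x_i=1\}.$$
Since $\sum_iW_i(\bar z)\le1$,
$$\sum_i\sigma_ix_i\le(1-\epsilon)\mathcal C_j+\kappa/\delta\le(1-\epsilon/2)\,\mathcal C_j .$$
Hence $K\ge\epsilon\mathcal C_j/2\ge\kappa/\delta$, and every size is at most $\delta K$. Also $W_i(z)\le\delta x_i$ for $i\notin D$, and $x_i\ge(1-\epsilon)\bar x_i$ for all $i$. Thus $(x,z)\in\mathcal P(D)$. Lemma 5 gives a random configuration that keeps a fraction $1-6\epsilon$ of the value of $R^{(j)}$, under every separable function.

Make these replacements in the order $j=1,\dots,C$. At step $j$, let $Q$ be the union of the current sets of the other caches. The loss is at most
$$6\epsilon\,\mathbb EF(R^{(j)}\mid Q)\le6\epsilon\,\mathbb EF\Big(R^{(j)}\ \Big|\bigcup_{j'>j}R^{(j')}\Big).$$
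These bounds telescope to $6\epsilon\,\mathbb EF(\bigcup_jR^{(j)})$. Apply Lemma 3 and rescale $\epsilon$. ∎

#### 3) Complexity and sampling

So far we have treated expectations as exact. After writing values as sums of marginals, each quantity that we optimize or compare has the form $\sum_o\zeta_oM_o$. Here $\zeta_o$ is the known probability of making offer $o$, and $M_o$ is the mean of a marginal that we can sample and that lies in $[0,F(\{o\})]$.

Making only the offer $o$, with probability $\zeta_o$, is itself a configuration. Lemma 3 therefore gives $\zeta_oF(\{o\})\le OPT$. Only polynomially many offers are ever considered. By Hoeffding's inequality, polynomially many samples make all errors smaller than $\eta\cdot OPT$ with high probability, for any inverse polynomial $\eta$.

An additive error in the hypothesis of Lemma 4 costs at most the same amount in its conclusion. Taking $\eta=\epsilon/C$ thus absorbs the errors into $O(\epsilon)$. Feasibility never depends on the estimates.

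We can estimate the value $\mathbb EF(\bigcup_jA_j)\le OPT$ of the final configurations in the same way. By repeating the algorithms and keeping the best outcome, we also approximate the number $OPT$ within the stated factors, with high probability.

## IV. Hardness of Approximation

### A. A hard set system

We start from the following form of label cover [5, Proposition 3.2].

*For every integer $H\ge2$ and every $\eta>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a regular $H$-uniform hypergraph, with a map $\psi_{f,v}:\mathbb Z_L\to\Sigma$ for each edge $f$ and each $v\in f$. One must distinguish two cases. In the first, some labeling $l$ of the vertices makes the $H$ values $\psi_{f,v}(l(v))$ equal on every edge. In the second, under every labeling, at most a fraction $\eta$ of the edges have two equal values.*

The set system below is Feige's [4], and the analysis of multiple coverage follows [5]. We include the proof because we need all budgets at once. We use the convention $0^0=1$.

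**Lemma 8.** Fix $\epsilon>0$. Given a finite set $\Omega$ and subsets $T_{v,l}$ of size $|\Omega|/n$, for $v\in\{1,\dots,n\}$ and $l\in\mathbb Z_L$, it is NP-hard to distinguish the following cases.

- **Yes:** for some labeling $l^*$, the sets $T_{v,l^*(v)}$ partition $\Omega$.
- **No:** for every $x\ge0$ and every choice of $xn$ indices $(v,l)$, the number $\mu(\omega)$ of chosen sets that contain a uniform $\omega\in\Omega$ satisfies
$$\mathbb E\big[1-\theta^{\mu(\omega)}\big]\le1-e^{-(1-\theta)x}+\epsilon\qquad\text{for }\theta\in\{0,1/e\}. \tag{5}$$

*Proof.* Choose $x_0$ with $e^{-x_0/2}\le\epsilon$, so that (5) is trivial for $x>x_0$. Choose $H$ such that $(1-(1-\theta)/H)^{Hx}\ge e^{-(1-\theta)x}-\epsilon/2$ for all $x\le x_0$ and both values of $\theta$. Put $m^*=4Hx_0/\epsilon$ and $\eta=\epsilon/(4m^{*2})$.

Let the hypergraph have $n$ vertices. The set $\Omega$ consists of the pairs $(f,\chi)$, where $f$ is an edge and $\chi:\Sigma\to\{1,\dots,H\}$. Put $(f,\chi)$ in $T_{v,l}$ if $v\in f$ and the position of $v$ in $f$ is $\chi(\psi_{f,v}(l))$. Regularity gives the stated sizes. If a labeling makes the values equal on every edge, its sets cover each element exactly once.

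Now consider the second case, and a choice of $xn$ indices with $x\le x_0$. Let $m_f$ count the chosen indices at vertices of $f$. Its mean is $Hx$, so at most a fraction $\epsilon/4$ of the edges have $m_f>m^*$.

Say that $f$ *clashes* if two chosen indices at different vertices of $f$ have the same image in $\Sigma$. Label every vertex uniformly from its chosen labels, or arbitrarily if it has none. A clashing edge with $m_f\le m^*$ then has two equal values with probability at least $1/m^{*2}$. Hence at most a fraction $\epsilon/4+\eta m^{*2}=\epsilon/2$ of the edges clash.

Suppose that $f$ does not clash, and let $m_{f,y}$ count its chosen indices with image $y$. These all belong to one vertex, so
$$\mathbb E_\chi\,\theta^{\mu(f,\chi)}=\prod_{y\in\Sigma}\Big(1-\frac1H+\frac{\theta^{m_{f,y}}}H\Big)\ge\Big(1-\frac{1-\theta}H\Big)^{m_f},$$
by Jensen's inequality in each factor. Averaging over $f$ and using convexity again gives $\mathbb E\theta^\mu\ge(1-(1-\theta)/H)^{Hx}-\epsilon/2$. This implies (5). ∎

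### B. The reduction

We use the set system twice: once for the locations of the users and once for their tastes.

**Theorem 3.** Fix $\epsilon>0$.

(a) In the static and in the dynamic problem, it is NP-hard to approximate $OPT$ within a factor $\gamma+\epsilon$. This holds with unit sizes, unit airtimes, $N_u=\alpha_u=1$, and objective zero for empty caches.

(b) With unit sizes and load-independent qualities, it is NP-hard to approximate $OPT$ within a factor $\rho+\epsilon$ in both problems. This holds both for $\alpha\equiv1$ and for $\alpha\equiv0$.

*Proof.* (a) Take an instance of Lemma 8. We may assume that every element lies in some set, since otherwise the Yes case is excluded. Let $M=1/\epsilon$ and $\Theta_c=M^{c+2}$ for $c=0,\dots,L-1$.

- The contents are the indices $(v,l)$.
- The caches are the pairs $(v,t)$ with $t\in\mathbb Z_L$. Each stores $n$ contents and has $B_j=b_j=\Theta_{L-1}$ and $\ell_j^0=1$.
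- The users are the triples $(c,\omega,\omega')$ of a *class* $c$, a *location* $\omega\in\Omega$ and a *taste* $\omega'\in\Omega$.
- This user reaches cache $(v,t)$ if $\omega\in T_{v,t+c}$. She *likes* content $(v,l)$ if $\omega'\in T_{v,l}$. Liked contents have score $0$, and the others have score $-1$.
- Her rate is $\Theta_cn/|\Omega|^2$. Her quality is $1/\Theta_c$ from a cache whose load is below $\Theta_c$. It is zero from other caches and from the origin.

One can read class $c$ as streams that need bitrate $1/\Theta_c$ on an equally shared link of unit bandwidth. The users of class $c$ that reach a given cache have total rate $\Theta_c$. Each user contributes at most $n/|\Omega|^2$ to the objective, and the objective with empty caches is zero.

*Yes case.* Every cache stores the $n$ contents $(v,l^*(v))$, so it has a liked content for every taste. Cache $(v,t)$ serves only class $c=l^*(v)-t \bmod L$. For each class, the caches serving it partition the locations. Every user is therefore assigned to exactly one cache.

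Recommend the liked content, and send each session to the assigned cache with probability $1-\epsilon$. In the static problem, the load is $(1-\epsilon)\Theta_c$. In the dynamic problem, use the origin whenever $\Theta_c$ streams are active. By (1), this affects at most a fraction $\epsilon$ of the sessions. In both problems,
$$OPT\ge(1-2\epsilon)Ln .$$

*No case.* Fix a placement and a vector of loads. Let $c(j)$ be the smallest $c$ such that the load of $j$ is below $\Theta_c$, or $L-1$ if there is none. Cache $j$ gives quality zero to classes below $c(j)$. We bound separately the gain from requests of class $c(j)$, which we call *matched*, and the gain from higher classes.

Let $x_cn$ be the number of caches with $c(j)=c$, so that $\sum_cx_c=L$. These caches correspond to distinct indices $(v,t+c)$. Let $\mu_c(\omega)$ be the number of them reached by class $c$ at location $\omega$. The reached caches hold at most $\mu_c(\omega)n$ contents. By (5) with $\theta=0$, the fraction of tastes that like one of these contents is at most $1-e^{-\mu_c(\omega)}+\epsilon$.

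Now average over $\omega$ and apply (5) with $\theta=1/e$. The fraction of class-$c$ users who can obtain a liked content through a matched request is at most $1-e^{-\rho x_c}+2\epsilon$. A content that is not liked gives negative MoSE. By concavity, the gain from matched requests is at most
$$n\sum_c\big(1-e^{-\rho x_c}+2\epsilon\big)\le(\gamma+2\epsilon)Ln .$$
This holds for every vector of loads. It therefore also bounds the rate of matched gain in every state of the dynamic problem.

A request of a higher class earns at most $1/(M\Theta_{c(j)})$. In the static problem, cache $j$ serves requests at rate $\ell_j\le\Theta_{c(j)}$, so it earns at most $1/M$ from such requests.

In the dynamic problem, take an optimal stationary policy. By (3), requests that find $k$ active streams enter cache $j$ at long-run rate $(k+1)\pi_{k+1}$, and in that state $k+1\le\Theta_{c(j)}$. Higher classes again earn at most $\sum_k\pi_{k+1}/M\le1/M$.

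There are $Ln$ caches, so $OPT\le(\gamma+3\epsilon)Ln$ in both problems. Rescaling $\epsilon$ proves (a).

(b) Let caches deliver quality 1 and the origin quality 0. Give the users equal rates that sum to 1, and set $B_j=b_j=\epsilon^{-2}$. The capacities then affect at most a fraction $\epsilon$ of the requests.

For $\alpha\equiv1$, take one cache of storage $n$ and one user per taste, with contents and scores as in (a). For $\alpha\equiv0$, take the caches $(v,t)$ with storage 1, and one content per class. User $(c,\omega)$ has the connections given in (a), has zero scores, and always requests content $c$.

In the Yes case, all users can be covered in both constructions. In the No case, (5) with $\theta=0$ and concavity bound the covered fraction by $\rho+\epsilon$. ∎

## V. Related Work

**Caching and recommendations.** Earlier models adapt the placement to a given recommender [11], treat the joint problem heuristically [12], or optimize randomized recommendations for a given placement [13]. The closest work is [1], from which we take the user model, the objective and the substance of Lemma 1. It states the ratios $1/2$ for equal sizes and $\rho/2$ for general sizes, without congestion. For equal sizes and no congestion, the ratio $\rho$ already follows by combining [1] with [3]. A related problem in assortment optimization selects products and then personalizes the displayed subset. For logit users it has a $1/2$-approximation [14], also without congestion.

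**Caching and routing.** For fixed demands, Fleischer et al. [15] obtain $\rho-\epsilon$ for distributed caching with storage and bandwidth limits, by rounding one configuration per cache. We borrow that viewpoint. Recommendations change the situation, because the single-cache subproblem is then itself hard to approximate beyond $\rho$. Dehghan et al. [16] study congestion on the path to the origin, and Li et al. [17] study link capacities. Neither has recommendation variables.

**Dynamic control.** Bounding a network policy through single-resource processes goes back at least to Kelly [7]. Independent proposals, with resources discarded artificially to preserve independence, appear in the online matching algorithm of Braverman, Derakhshan and Molina Lovett [8]. Our dummy streams are a continuous-time version of that idea. Akchen, Bozkurt and Lin [18] give approximation algorithms for dynamically recommending services to congestion-averse customers. In our problem, the control is coupled with a content placement.

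**Submodular optimization.** The bound $1-e^{-\theta}$ for a $\theta$-approximate step is classical [19], [3]. The enumeration in Lemma 6 follows [10], and the correlation argument in Lemma 5 follows [9]. The constant $\gamma$ has appeared before as the product of such an analysis. For submodular multiple knapsack, it was later improved to $\rho-\epsilon$ [20]. Theorem 3 shows that no such improvement exists here.

## VI. Conclusion

We determined the approximation threshold of joint caching, recommendations and routing when quality is an arbitrary non-increasing function of load. It equals $1-e^{-(1-1/e)}$ in both the static and the dynamic model, compared with $1-1/e$ when users ignore recommendations. In the static model with bounded size ratio, hard capacities and convex congestion costs leave the threshold at $1-1/e$.

Our running times are polynomial for fixed $\epsilon$, but their exponents are large, and practical versions remain to be designed. The hard instances for $\gamma$ use step-shaped quality functions that differ across users. For the dynamic problem with stream limits and load-independent qualities, our results place the threshold between $\gamma$ and $\rho$, and we leave its value open.
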